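\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\Vote}{\mathrm{Vote}}

\title{When Do Phrase Embeddings Compose?\\ A Threshold Governed by the Strahler Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phrases have low dimensional embeddings when their phrase--context matrix of log-probabilities is close to low rank. We ask whether this property alone makes a language compositional. Let $f$ be a bounded score on the parse trees of a context-free grammar, and suppose that the phrase--context matrix of every category is entrywise within $\epsilon$ of rank $d$. We give a bottom-up composition rule, with one tensor per binary production, that reproduces $f$ up to $L\cdot O(d)^{3s+3}\epsilon$ on every sentence with $L$ words and Strahler number $s$. No generative model or condition number is involved. At the cost of a logarithmic factor on $d$, the rule can be learned in polynomial time from parsed sentences and queries to $f$. We then show that the exponent must be linear in $s$, for every tree shape and every kind of model. If the vocabulary size $n$ is a power of two, $s\ge4$, and $d$ exceeds a fixed polynomial in $L\log n$, then languages with $\epsilon=d^{-\Omega(s)}$ can require $\Omega(n^{2^{\lfloor s/2\rfloor}})$ bits to describe, even up to constant total variation distance.
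\end{abstract}

\section{Introduction}

Vector models of language rest on two principles. The \emph{distributional} principle represents a phrase by a short vector that predicts how well the phrase fits into each context. The \emph{compositional} principle computes this vector from the parts of the phrase, by a rule that is much smaller than a table of all phrases. In this paper we study when the first principle implies the second.

\citet{frandsen2019} connected the two principles for phrases of two words. They proposed a generative model, syntactic RAND-WALK, in which a pair $(a,b)$ has the embedding $v_a+v_b+T(v_a,v_b,\cdot)$. They proved that the tensor $T$ is the core of an entrywise approximate Tucker decomposition of the three-word pointwise mutual information (PMI). However, $T$ is built into their model. This leaves open why a language should have a small composition rule at all, and what happens to the approximation error when the rule is applied recursively to a whole sentence.

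We start from a conclusion of their analysis: the matrix of log-probabilities of phrases in contexts is entrywise close to low rank. We assume this for every syntactic category, with rank $d$ and error $\epsilon$, and we assume nothing about how the text is generated. If $\epsilon=0$, classical algebra gives an exact tensor composition. If $\epsilon>0$, errors can be amplified at each node of the parse tree.

We show that the best possible amplification is governed by the \emph{Strahler number} $s$ of the parse tree, which is the height of the largest complete binary tree embedded in it. A left- or right-branching sentence has $s=1$ however long it is, and a perfectly balanced sentence of $L$ words has $s=\log_2L$.

On the positive side, every bounded score satisfying our assumption has a composition rule of polynomial size with error $L\cdot O(d)^{3s+3}\epsilon$ (Theorem~\ref{thm:main}). One set of parameters serves all sentences. The rule uses the equation of tensor composition as a soft constraint, in the manner of a Kalman filter. With a logarithmic factor on $d$, the same guarantee is achieved on most sentences from any distribution by a polynomial time algorithm that sees parsed samples and can query the score (Theorem~\ref{thm:learn}).

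On the negative side, an amplification of $d^{\Omega(s)}$ is unavoidable on every tree, provided that $d$ is at least a fixed polynomial in $L\log n$ (Theorem~\ref{thm:lower}). We construct languages in which every constituent has a very accurate embedding, but the probability of a typical sentence depends on an arbitrary lookup table. The bound is information-theoretic, so it applies to any architecture. On a balanced tree, rank $d=\mathrm{poly}(L)$ and error $d^{-\Omega(\log L)}$ are compatible with a table of $2^{\Omega(\sqrt L)}$ bits. Together the two results place the threshold at $\epsilon=d^{-\Theta(s)}$ (Corollary~\ref{cor:threshold}).

These are worst-case results. They use an entrywise error bound and take the parse trees as given, and the constants in the two exponents do not match. We do not claim that natural text has an $\epsilon$ small enough for the upper bounds to be informative.

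\subsection{Related work}

\paragraph{Embeddings and composition}
\citet{levy2014} related word embeddings to factorizations of the PMI matrix, and \citet{arora2016} derived an entrywise low rank approximation from a generative model. Composition by multilinear maps along a parse is the basis of the framework of \citet{coecke2010} and of the recursive networks of \citet{socher2013}. As in \citet{frandsen2019}, the form of the composition is a modeling choice in these works.

\paragraph{Weighted automata}
Exact low rank is equivalent to exact linear composition for strings \citep{fliess1974} and to exact multilinear composition for trees \citep{bozapalidis1983}. Such models can be learned from queries by growing lists of phrases and contexts \citep{angluin1987,beimel2000,habrard2006}, and our algorithm follows this pattern. Spectral algorithms tolerate noise, with guarantees that depend on a smallest singular value \citep{hsu2012,cohen2012}. We make no assumption on singular values.

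\paragraph{Low rank language models}
The closest positive result is due to \citet{golowich2025}. They learn, from queries and with polynomial error amplification, any language model whose prefix--suffix matrices of logits are approximately low rank. They need the approximation only on average, so their theorem is not contained in ours. We borrow from them, and from \citet{liu2025}, the idea of solving a convex program to keep the coefficients of a representation bounded. On a tree the constraints between representations become bilinear. Our lower bound shows that this is a real obstacle: no polynomial guarantee holds when prefixes are replaced by constituents.

\paragraph{Entrywise tensor approximation}
In the Frobenius norm, the hierarchical SVD loses only a factor $\sqrt{2L-3}$ on any tree \citep{grasedyck2010}. That norm weights all strings of words equally, so it can ignore the sentences that a language actually produces. For tensor trains, \citet{savostyanov2014} and \citet{osinsky2019} proved entrywise bounds for cross approximation; the latter has a factor $d^{O(\log L)}$ with no condition number. The earlier bound of \citet{ballani2013} for general trees is exponential in $L$. Our Theorem~\ref{thm:bilinear} adapts the tensor train recursion to trees. We are not aware of earlier bounds for this problem, upper or lower, in terms of the Strahler number. See \citet{esparza2014} for other roles of this number.

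\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notation}
We write $\|v\|$ for the Euclidean norm and $\|v\|_1$ for the $\ell_1$ norm. For a third order tensor $T$, the vector $T(\alpha,\beta,\cdot)$ has entries $\sum_{i,j}T_{i,j,k}\alpha_i\beta_j$. A maximum over the empty set is $0$.

\paragraph{Phrases and contexts}
A grammar $G$ has finitely many categories, a start category $A_0$, lexical rules $A\to a$ with $a$ in a vocabulary $V$ of size $n$, and binary rules $A\to BC$. Its size $|G|$ is the number of categories plus the number of rules. A \emph{phrase} of category $A$ is a derivation tree with root $A$. A \emph{sentence} is a phrase $z$ of category $A_0$, and $|z|$ is its number of words.

A \emph{context} for $A$ is a sentence in which one subtree of category $A$ has been replaced by a hole $\square$. Filling the hole of $y$ with $x$ gives $y[x]$. The bare hole is a context for $A_0$. A \emph{score} is a real function $f$ on sentences, and we write $f(x,y)=f(y[x])$.

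For a binary tree $\tau$ with $L\ge2$ leaves, let $G_\tau$ be the grammar with one category for each node, one binary rule for each internal node, and all lexical rules at the leaves. Its sentences are the strings in $V^L$, bracketed by $\tau$. The set of positions below a node is a \emph{constituent}. A score on $G_\tau$ defines the distribution $p_f(z)\propto\exp f(z)$.

\paragraph{Strahler number}
A leaf has Strahler number $0$. If the children of a node have numbers $s_1$ and $s_2$, the node has number $\max(s_1,s_2)$ when $s_1\ne s_2$, and $s_1+1$ when $s_1=s_2$. We write $s(z)$ for the number of the root of $z$. It satisfies $s(z)\le\log_2|z|$. We call the child with the larger number \emph{major} and the other child \emph{minor}; in a tie the left child is major. A minor child always has a strictly smaller number than its parent.

\section{From embeddings to composition}
\label{sec:model}

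In this section we state our assumption, define the composition rule and bound its error. The proofs of all the theorems and lemmas are in the appendix.

\begin{definition}\label{def:emb}
Let $d\ge1$ and $\epsilon>0$. A score $f$ is \emph{$(d,\epsilon)$-embeddable} if, for every category $A$, the phrases $x$ and contexts $y$ of $A$ have vectors $\phi_A(x),\psi_A(y)\in\R^d$ such that
\[
|f(x,y)-\inner{\phi_A(x),\psi_A(y)}|\le\epsilon\qquad\text{for all }x,y .
\]
\end{definition}

The definition does not relate the vector of a phrase to the vectors of its parts. If $f$ is a log-probability, then the PMI of $x$ and $y$ differs from $f(x,y)$ by a function of $x$ plus a function of $y$. Stating the assumption for PMI therefore changes $d$ by at most $2$.

Our upper bounds concern bounded scores. Log-probabilities of positive distributions become bounded once the length is limited to $L$. This limit can be imposed by recording the length of a phrase in its category, which multiplies $|G|$ by $O(L^2)$.

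\subsection{The composition rule}
\label{sec:rule}

Fix an integer $k\ge1$ and let $\lambda=2k\epsilon$. For each category $A$, take a list $X_A$ of at most $k$ phrases and a list $Y_A$ of at most $k$ contexts, with $\square\in Y_{A_0}$. Repetitions are allowed. The parameters of the rule are values of $f$:
\begin{itemize}
\item a vector $v_{A\to a}=(f(a,y))_{y\in Y_A}$ for each lexical rule;
\item a matrix $S_A=(f(x,y))_{y\in Y_A,\,x\in X_A}$ for each category;
\item a tensor $T_{A\to BC}=(f(xx',y))_{x\in X_B,\,x'\in X_C,\,y\in Y_A}$ for each binary rule, where $xx'$ is the phrase that the rule builds from $x$ and $x'$.
\end{itemize}

We represent a phrase of category $A$ by coefficients $\alpha\in\R^{X_A}$. With exact low rank and suitable lists, the coefficients of a parent and its children satisfy $S\alpha=T(\alpha',\beta,\cdot)$. Our rule penalizes violations of this equation, and also penalizes large coefficients. It fixes the coefficients of the minor child and leaves those of the major child undecided.

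\begin{definition}[Soft tensor composition]\label{def:rule}
Given a sentence $z$, compute at each node $t$, from the leaves upward, a number $\Gamma_t$, a function $q_t$ and a vector $\hat v_t$. Let $S_t$ be the matrix of the category of $t$.
\begin{enumerate}
\item At a leaf whose lexical rule has vector $v$, set $\Gamma_t=2\lambda$ and $q_t(\alpha)=\|S_t\alpha-v\|^2/(k\Gamma_t)$.
\item At a node with major child $u$ and minor child $w$, let $T_t$ be the tensor of its rule, with the mode of $u$ listed first. Set $\gamma_t=8k^3\Gamma_w$, $\Gamma_t=\Gamma_u+\gamma_t$, and
\begin{equation}\label{eq:update}
q_t(\alpha)=\min_{\alpha'}\Big\{q_u(\alpha')+\frac{\gamma_t}{k}\|\alpha'\|^2+\frac{1}{k\gamma_t}\|S_t\alpha-T_t(\alpha',\hat v_w,\cdot)\|^2\Big\}.
\end{equation}
\item At every node, $\hat v_t$ is the minimizer of $q_t(\alpha)+\Gamma_t\|\alpha\|^2/k$.
\end{enumerate}
The output $g(z)$ is the entry of $S_{\rm root}\hat v_{\rm root}$ indexed by $\square$.
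\end{definition}

By induction, each $q_t$ is a nonnegative convex quadratic polynomial, and each minimization is strictly convex. A phrase is thus summarized by $O(k^2)$ numbers: the coefficients of $q_t$, the weight $\Gamma_t$ and its Strahler number. Computing $g(z)$ takes $O(|z|k^3)$ arithmetic operations.

\subsection{Error of the rule}
\label{sec:error}

We bound the error on a sentence $z$ under a small set of conditions that can be checked with queries. This form of the bound will also give the learning algorithm.

Say that a phrase $x$ of category $A$ is \emph{spanned on} a set $C$ of contexts if some $\alpha\in[-1,1]^{X_A}$ satisfies
\[
\Big|f(x,y)-\sum_{x'\in X_A}\alpha_{x'}f(x',y)\Big|\le\lambda\qquad\text{for all }y\in C.
\]
Symmetrically, a context $y$ is \emph{spanned on} a set $P$ of phrases if some $\theta\in[-1,1]^{Y_A}$ satisfies $|f(x,y)-\sum_{y'\in Y_A}\theta_{y'}f(x,y')|\le\lambda$ for all $x\in P$.

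For a node $t$ of $z$, let $z_t$ be the phrase below it, and let $X_t,Y_t$ be the lists of its category. At an internal node, $x\cdot x'$ denotes the phrase built by its rule with $x$ in the major position and $x'$ in the minor position. We define sets of contexts $C_t\subseteq C_t^+$ from the root downward. At the root both are $Y_{A_0}$. If $t$ has major child $u$ and minor child $w$, then
\[
C_u=C_u^+=Y_u\cup\{y[\square\cdot z_w]:y\in C_t\},\qquad
C_w=Y_w,\qquad
C_w^+=Y_w\cup\{y[x\cdot\square]:x\in X_u,\ y\in C_t\}.
\]
Let $P_t=X_t\cup\{z_t\}\cup\{x\cdot x':x\in X_u,\,x'\in X_w\}$, where the last set is omitted at a leaf. A chain of major children has at most $|z|$ nodes. Hence $|C_t|\le|z|k$, $|C_t^+|\le2|z|k^2$ and $|P_t|\le3k^2$.

\begin{definition}\label{def:cert}
The sentence $z$ is \emph{certified} if, at every node $t$, the phrase $z_t$ is spanned on $C_t$ and every $y\in C_t^+$ is spanned on $P_t$.
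\end{definition}

\begin{lemma}[Error on a certified sentence]\label{lem:cert}
If $z$ is certified, then $|g(z)-f(z)|\le2|z|(2k)^{3s(z)+3}\epsilon$.
\end{lemma}

The reason is that errors add along a chain of major children, and are multiplied only when passing from a minor child to its parent. This happens at most $s(z)$ times on any path. Under Definition~\ref{def:emb} there are short lists that certify all sentences at once, which gives our first main result.

\begin{theorem}\label{thm:main}
Let $f$ be a $(d,\epsilon)$-embeddable score on a grammar $G$, with $|f|\le M$. There is a soft tensor composition $g$ with $k=3d$ such that every sentence $z$ satisfies
\[
|g(z)-f(z)|\le2|z|\,(6d)^{3s(z)+3}\,\epsilon .
\]
Twice this error can be achieved by a rule that is described, given $G$, $d$ and $\epsilon$, by $O(|G|d^3\log(2+M/\epsilon))$ bits.
\end{theorem}

\subsection{Bilinear composition}

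On a fixed tree we can also obtain an exactly bilinear rule, with $\log L$ in place of $s$. A \emph{bilinear composition of dimension $D$} on $G_\tau$ has a vector in $\R^D$ for each lexical rule and a tensor $T_t$ for each internal node. It gives each phrase the vector $T_t(v_{\rm left},v_{\rm right},\cdot)\in\R^D$, and outputs the first coordinate at the root.

\begin{theorem}\label{thm:bilinear}
Let $\tau$ have $L$ leaves. Every $(d,\epsilon)$-embeddable score on $G_\tau$ is entrywise within $(81d)^{\log_2L+2}\epsilon$ of a bilinear composition of dimension $d$.
\end{theorem}

This rule can be written in the form used by \citet{frandsen2019}. Add a coordinate $v_0$ that every phrase keeps equal to $1$, and put $T'(v,v',\cdot)=T(v,v',\cdot)-v'_0v-v_0v'$. The rule then reads $v+v'+T'(v,v',\cdot)$.

\section{Learning}
\label{sec:learning}

The learner knows $G$, $d$, $\epsilon$ and $M$. It receives independent parsed sentences from a distribution $\mathcal D$, and may query $f$ on any sentence. Let
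\begin{equation}\label{eq:k}
k=\lfloor d\log_2(3+2M/\epsilon)\rfloor+1 .
\end{equation}

\paragraph{Algorithm.}
Start with $Y_{A_0}=(\square)$ and all other lists empty. In each round, draw $\lceil\delta^{-1}\ln(2|G|k/\zeta)\rceil$ fresh sentences and check whether they are certified. Each condition in Definition~\ref{def:cert} is a linear feasibility problem. If some condition fails, append one phrase or context that is not spanned to the list of its category, and start a new round. Otherwise, query the parameters of Section~\ref{sec:rule} and output the soft tensor composition.

\begin{theorem}\label{thm:learn}
Let $f$ be $(d,\epsilon)$-embeddable with $|f|\le M$, let $\mathcal D$ be any distribution on sentences of at most $L$ words, and let $\delta,\zeta\in(0,1)$. With probability at least $1-\zeta$, the output $g$ satisfies
\[
\Pr_{z\sim\mathcal D}\big[\,|g(z)-f(z)|>2|z|(2k)^{3s(z)+3}\epsilon\,\big]\le\delta .
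\]
The numbers of samples and queries, and the lengths of the queries, are polynomial in $|G|$, $L$, $k$, $1/\delta$ and $\log(1/\zeta)$. For rational inputs and query answers, the running time is polynomial in these quantities and the bit length.
\end{theorem}

\section{Lower bound}
\label{sec:lower}

We now show that no other model can avoid the exponential dependence on $s$. We use a weak notion of success, measured under the distribution of the language itself. For a score $f$ on $G_\tau$, say that a function $g$ \emph{fits} $f$ if
\[
\Pr_{z\sim p_f}[\,|g(z)-f(z)|\ge1/2\,]\le1/20 .
\]
Say that a distribution \emph{fits} $f$ if its total variation distance from $p_f$ is at most $1/20$.

\begin{theorem}\label{thm:lower}
Let $\tau$ be any binary tree with $L$ leaves and Strahler number $s$. Let $n=2^m$ with $m\ge1$, let $0\le j\le s-2$ be an integer, and let $d\ge(24\cdot2^jm)^4$. Put
\[
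h=\lfloor(s-j)/2\rfloor,\qquad N=n^{2^j}.
\]
There is a family $\mathcal F$ of at least $2^{N/12}$ scores on $G_\tau$, each $(d,d^{-h/8})$-embeddable and bounded in absolute value by $9(mL)^2$, with the following properties.
\begin{enumerate}
\item No function or distribution fits two members of $\mathcal F$. Hence, under any encoding of models, some member has no fitting model shorter than $N/12-1$ bits.
\item Suppose that an algorithm uses at most $Q$ queries to $f$ and samples from $p_f$ in total, and that for every $f\in\mathcal F$ its output fits $f$ with probability at least $2/3$. Then $Q\ge(N-24)/(288L)$.
\end{enumerate}
\end{theorem}

A typical sentence in the construction repeats one block of $2^j$ words many times, and its score is an arbitrary bit $b$ of that block. To extend the score to all sentences, we let the copies vote by recursive majority, and multiply the result by approximate equality checks between the copies. A single copy decides the vote only if the others disagree at each of $h$ levels, and then $h$ different checks are small. So the embedding of a constituent inside a block can ignore $b$. A constituent made of whole blocks passes on only two bits of the vote.

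Real parameters do not help a bilinear composition. Its output is a polynomial of degree at most $2L$ in its $P$ parameters. For $P\le N$, any $N$ such polynomials take at most $(8eLN/P)^P$ strict sign patterns \citep{warren1968}. In our construction there are $N$ sentences on which the members of $\mathcal F$ have distinct $0/1$ patterns. Approximating every member with entrywise error below $1/2$ therefore needs $P\ge N/(12\log_2(8eLN))$. On complete binary trees, this shows that the exponent in Theorem~\ref{thm:bilinear} has the right order.

Combining the upper and lower bounds gives the threshold.

\begin{corollary}\label{cor:threshold}
Let $\tau$ have $L$ leaves and Strahler number $s\ge4$, let $n\ge2$ be a power of two, and let $d\ge(24L\log_2n)^4$. Consider the task of fitting, with probability at least $2/3$, an unknown $(d,\epsilon)$-embeddable score $f$ on $G_\tau$ with $|f|\le d$, from queries to $f$ and samples from $p_f$.
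\begin{enumerate}
\item If $\epsilon\le d^{-8s}$, then $\mathrm{poly}(n,d)$ queries and samples suffice, with a degree independent of $\tau$.
\item If $\epsilon\ge d^{-s/64}$, then at least $(n^{2^{\lfloor s/2\rfloor}}-24)/(288L)$ are necessary.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, apply Theorem~\ref{thm:learn} with $\epsilon=d^{-8s}$, $M=d$, $\mathcal D=p_f$, $\delta=1/20$ and $\zeta=1/3$. Since $s\le\log_2L\le\frac14\log_2d$, we have $2k\le6d\log_2^2d\le d^2$. The error is then at most $2Ld^{6-2s}\le1/d$. For the second part, take $j=\lfloor s/2\rfloor$ in Theorem~\ref{thm:lower}. Then $2^j\le L$, $h\ge s/8$ and $9(mL)^2\le d$.
\end{proof}

\appendix

\section{Omitted proofs for Section~\ref{sec:model}}

We first analyze the rule on a certified sentence, then choose lists that certify every sentence, and finally treat bilinear composition.

\subsection{Error on a certified sentence}

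\begin{proof}[Proof of Lemma~\ref{lem:cert}]
We identify $\alpha\in\R^{X_t}$ with the formal combination $\sum_x\alpha_xx$. We extend $f(\cdot,y)$ linearly and the product $x\cdot x'$ bilinearly. With this convention, the entries of $S_t\alpha$ and $T_t(\alpha',\beta,\cdot)$ are $f(\alpha,y)$ and $f(\alpha'\cdot\beta,y)$ for $y\in Y_t$.

We use two inequalities throughout. Every $y\in C_t^+$ is spanned on $P_t$, so any formal combination $\varphi$ of phrases in $P_t$ satisfies
\begin{equation}\label{eq:extend}
|f(\varphi,y)|\le\sum_{y'\in Y_t}|f(\varphi,y')|+\lambda\|\varphi\|_1\qquad(y\in C_t^+).
\end{equation}
For any vector $r$ with at most $k$ entries and any $\gamma>0$,
\begin{equation}\label{eq:amgm}
\|r\|_1\le\sqrt k\,\|r\|\le\frac k2\Big(\gamma+\frac{\|r\|^2}{k\gamma}\Big).
\end{equation}

Define $e_t(\alpha)=\max_{y\in C_t}|f(\alpha,y)-f(z_t,y)|$. Since $z_t$ is spanned on $C_t$, there is $a_t\in[-1,1]^{X_t}$ with $e_t(a_t)\le\lambda$. Note that $Y_t\subseteq C_t$ and $\Gamma_t\ge2\lambda$ at every node. We prove by induction from the leaves that
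\begin{align}
q_t(a_t)&\le2\Gamma_t,\label{eq:inv1}\\
e_t(\alpha)&\le k\big(\tfrac12q_t(\alpha)+\Gamma_t\big)+\lambda\|\alpha\|_1\qquad\text{for all }\alpha.\label{eq:inv2}
\end{align}

\paragraph{Consequences for $\hat v_t$.}
Suppose that both statements hold at $t$. Comparing $\hat v_t$ with $a_t$ gives $q_t(\hat v_t)+\Gamma_t\|\hat v_t\|^2/k\le3\Gamma_t$. Hence $\|\hat v_t\|^2\le3k$, and
\begin{equation}\label{eq:read}
\|\hat v_t\|_1\le2k,\qquad e_t(\hat v_t)\le\tfrac52k\Gamma_t+2k\lambda\le4k\Gamma_t .
\end{equation}
Applying \eqref{eq:extend} to $\varphi=\hat v_t-z_t$ then gives
\begin{equation}\label{eq:readplus}
|f(\hat v_t,y)-f(z_t,y)|\le4k^2\Gamma_t+(2k+1)\lambda\le6k^2\Gamma_t\qquad(y\in C_t^+).
\end{equation}

\paragraph{Leaves.}
Each entry of $S_ta_t-v$ is at most $\lambda$ in absolute value, so $q_t(a_t)\le\lambda^2/\Gamma_t\le2\Gamma_t$. By \eqref{eq:extend} with $\varphi=\alpha-z_t$, and by \eqref{eq:amgm},
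\[
e_t(\alpha)\le\|S_t\alpha-v\|_1+\lambda+\lambda\|\alpha\|_1\le\tfrac k2\big(\Gamma_t+q_t(\alpha)\big)+\tfrac12\Gamma_t+\lambda\|\alpha\|_1 .
\]
This implies \eqref{eq:inv2}.

\paragraph{Internal nodes.}
Let $u$ and $w$ be the major and minor children of $t$, and write $\beta=\hat v_w$ and $\gamma=8k^3\Gamma_w$. For $y\in C_t$ and $x\in X_u$, the context $y[x\cdot\square]$ lies in $C_w^+$. So \eqref{eq:readplus} at $w$ gives, for all $\alpha'\in\R^{X_u}$ and $y\in C_t$,
\begin{equation}\label{eq:minor}
|f(\alpha'\cdot\beta,y)-f(\alpha'\cdot z_w,y)|\le6k^2\Gamma_w\|\alpha'\|_1 .
\end{equation}
The context $y[\square\cdot z_w]$ lies in $C_u$, so we also have
\begin{equation}\label{eq:major}
|f(\alpha'\cdot z_w,y)-f(z_t,y)|\le e_u(\alpha').
\end{equation}

To prove \eqref{eq:inv1}, take $\alpha'=a_u$. By \eqref{eq:minor} and \eqref{eq:major}, each entry of $S_ta_t-T_t(a_u,\beta,\cdot)$ has absolute value at most
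\[
e_t(a_t)+e_u(a_u)+6k^3\Gamma_w\le2\lambda+6k^3\Gamma_w\le\gamma .
\]
Substituting into \eqref{eq:update} gives $q_t(a_t)\le2\Gamma_u+\gamma+\gamma=2\Gamma_t$.

To prove \eqref{eq:inv2}, fix $\alpha$. Let $\alpha'$ attain the minimum in \eqref{eq:update}, and let $r=S_t\alpha-T_t(\alpha',\beta,\cdot)$. Apply \eqref{eq:extend} to $\varphi=\alpha-\alpha'\cdot\beta$ and use $\|\beta\|_1\le2k$. For $y\in C_t$ this gives
\[
|f(\alpha,y)-f(\alpha'\cdot\beta,y)|\le\|r\|_1+\lambda\|\alpha\|_1+2k\lambda\|\alpha'\|_1 .
\]
Add \eqref{eq:minor} and \eqref{eq:major}, and use \eqref{eq:inv2} at $u$. We obtain
\[
e_t(\alpha)\le k\big(\tfrac12q_u(\alpha')+\Gamma_u\big)+\|r\|_1+\big((2k+1)\lambda+6k^2\Gamma_w\big)\|\alpha'\|_1+\lambda\|\alpha\|_1 .
\]
The coefficient of $\|\alpha'\|_1$ is at most $8k^2\Gamma_w=\gamma/k$. By \eqref{eq:amgm},
\[
\|r\|_1\le\frac k2\Big(\gamma+\frac{\|r\|^2}{k\gamma}\Big),\qquad
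\frac\gamma k\|\alpha'\|_1\le\frac12\Big(\gamma+\frac\gamma k\|\alpha'\|^2\Big).
\]
Therefore $e_t(\alpha)\le k(\frac12q_t(\alpha)+\Gamma_u+\gamma)+\lambda\|\alpha\|_1$, which is \eqref{eq:inv2}.

\paragraph{The root.}
We have $\Gamma_t=\Gamma_u+8k^3\Gamma_w$, $s(z_u)\le s(z_t)$ and $s(z_w)\le s(z_t)-1$. By induction,
\[
\Gamma_t\le2\lambda|z_t|(8k^3)^{s(z_t)}.
\]
Since $\square\in C_{\rm root}$, \eqref{eq:read} gives
\[
|g(z)-f(z)|\le4k\Gamma_{\rm root}\le16k^2|z|(8k^3)^{s(z)}\epsilon\le2|z|(2k)^{3s(z)+3}\epsilon .\qedhere
\]
\end{proof}

\subsection{Choosing the lists}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use approximate barycentric spanners \citep{awerbuch2008}. Fix a category $A$ and let $\tilde F(x,y)=\inner{\phi_A(x),\psi_A(y)}$. Since $|\tilde F|\le M+\epsilon$, the rows of $\tilde F$ form a bounded spanning set of a space of dimension $d'\le d$. In any fixed basis of this space, choose $d'$ rows whose determinant is at least half of the supremum in absolute value. By Cramer's rule, every row is a combination of these rows with coefficients in $[-2,2]$.

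Let $X_A$ contain each of the corresponding phrases twice, so that coefficients in $[-1,1]$ suffice. Replacing $\tilde F$ by $f$ in such a relation creates an error of at most $(2d+1)\epsilon\le\lambda$. So every phrase is spanned on the set of all contexts. Choose $Y_A$ in the same way from the columns, and add $\square$ to $Y_{A_0}$. The lists have length at most $2d+1\le k$, and they certify every sentence. Lemma~\ref{lem:cert} gives the error bound.

For the last claim, round $f$ to the nearest multiple of $\epsilon$. The rounded score is $(d,3\epsilon/2)$-embeddable, and we apply the first part to it. The total error is at most $3|z|(6d)^{3s(z)+3}\epsilon+\epsilon/2$. The rule is determined by the list lengths and by at most $|G|k^3$ values of the rounded score, each of which takes $O(\log(2+M/\epsilon))$ bits.
\end{proof}

\subsection{Bilinear composition}

We use the following form of the theorem of \citet{kiefer1960}. For every $r$-dimensional space of real functions on a finite set, there is a probability measure $\mu$ such that $L^2(\mu)$ gives an inner product on the space, and every orthonormal basis satisfies $\sum_iu_i(x)^2\le r$ at every point $x$. The recursion below follows \citet{savostyanov2014}, with the truncated inverse of \citet{osinsky2019}.

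\begin{proof}[Proof of Theorem~\ref{thm:bilinear}]
Merge the two edges at the root of $\tau$. This gives a tree with $2L-3$ edges and degrees at most $3$. Each edge splits the positions into two sides, and so turns a function on $V^L$ into a matrix. Call a function \emph{exact} on a set of edges if these matrices have rank at most $d$ for all edges in the set.

\paragraph{Gluing.}
Let $e$ be an edge, and let $E_1,E_2$ be sets of edges on its two sides. Suppose that $g_i$ is exact on $E_i$ and entrywise within $\delta\ge\epsilon$ of $f$, for $i=1,2$. We construct a function that is exact on $E_1\cup\{e\}\cup E_2$ and within $9\sqrt d\,\delta$ of $f$.

Write $x$ and $y$ for the strings on the two sides of $e$, and let $\tilde F$ have rank at most $d$ and be within $\epsilon$ of $f$. Take measures $\mu$ and $\nu$ as above for its column and row spaces. A singular value decomposition gives $\tilde F(x,y)=\sum_i\sigma_iu_i(x)w_i(y)$, with the $u_i$ orthonormal in $L^2(\mu)$ and the $w_i$ orthonormal in $L^2(\nu)$. Put $\theta=2\delta/\sqrt d$ and
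\[
g(x,y)=\sum_{\sigma_i>\theta}\sigma_i^{-1}\inner{g_1(x,\cdot),w_i}_\nu\,\inner{g_2(\cdot,y),u_i}_\mu .
\]
This is exact on $e$. For an edge of $E_1$, consider the side that is contained in the positions of $x$. As a function of that side, every slice of $g$ is a linear combination of slices of $g_1$. So $g$ is exact on $E_1$, and likewise on $E_2$.

Write the two inner products as $\sigma_iu_i(x)+a_i$ and $\sigma_iw_i(y)+b_i$. Both $g_1$ and $g_2$ are within $2\delta$ of $\tilde F$, so Bessel's inequality gives $\|a\|,\|b\|\le2\delta$. Expanding the product and using Cauchy--Schwarz,
\[
|g(x,y)-\tilde F(x,y)|\le\theta d+2\cdot2\delta\sqrt d+(2\delta)^2/\theta=8\sqrt d\,\delta .
\]
Adding $\epsilon$ proves the claim.

\paragraph{Recursion.}
A tree with $R\ge1$ edges and degrees at most $3$ has an edge with at most $2R/3$ edges on each side. Otherwise, orient each edge toward its larger side and take a sink. The at most three branches at the sink cover all edges, and each has fewer than $R/3$ of them, which is impossible.

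We split recursively at such edges, using $f$ itself for an empty edge set. The depth is at most $\log_{3/2}(2L)+1\le2\log_2L+4$. We obtain a function $g$ that is exact on all edges and within $(81d)^{\log_2L+2}\epsilon$ of $f$.

Finally, for each node $t$, let $U_t$ be the span of the functions $x\mapsto g(x,y)$ on its phrases. It has dimension at most $d$. If $t$ has children $u$ and $w$, then each function in $U_t$ lies in $U_u$ when its second argument is fixed, and in $U_w$ when its first argument is fixed. Hence $U_t\subseteq U_u\otimes U_w$. Choose $d$ functions spanning each $U_t$, with $g$ first at the root, and let the vector of a phrase list their values. The inclusions give the tensors.
\end{proof}

\section{Omitted proofs for Section~\ref{sec:learning}}

The following packing argument bounds the lengths of the lists.

\begin{lemma}\label{lem:short}
Let $F$ be a possibly infinite matrix with entries bounded by $M$ that is entrywise within $\epsilon$ of a matrix $\tilde F$ of rank at most $d$. Let $k$ be as in \eqref{eq:k}. There are no rows $F_1,\dots,F_k$ such that
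\[
\Big\|F_j-\sum_{i<j}\alpha_iF_i\Big\|_\infty>2k\epsilon\qquad\text{for all $j$ and all }\alpha\in[-1,1]^{j-1}.
\]
\end{lemma}

\begin{proof}
Suppose that such rows exist. For two distinct subsets of $\{1,\dots,k\}$, apply the hypothesis at the largest index where they differ. It shows that the two subset sums of the $F_i$ are more than $2k\epsilon$ apart. So the $2^k$ subset sums of the corresponding rows of $\tilde F$ are more than $k\epsilon$ apart. They lie in a ball of radius $k(M+\epsilon)$ in a normed space of dimension at most $d$. Comparing volumes gives $2^k\le(3+2M/\epsilon)^d$, which contradicts \eqref{eq:k}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
An appended phrase is not spanned on some set of contexts, so it is not spanned on the set of all contexts. By Lemma~\ref{lem:short}, at most $k-1$ phrases are appended to each $X_A$. By the same lemma for the transpose, at most $k-1$ contexts are appended to each $Y_A$. Thus all lists have length at most $k$, and there are at most $2|G|k$ rounds.

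Suppose that at the start of a round the uncertified sentences have probability more than $\delta$. The algorithm then stops in that round with probability at most $\zeta/(2|G|k)$. By a union bound, with probability at least $1-\zeta$ the final lists certify a set of probability at least $1-\delta$. Lemma~\ref{lem:cert} gives the error bound.

Every listed phrase is part of a sample, so it has at most $L$ words. Every context in a set $C_t^+$ is made from one listed context, part of the sample, and at most one listed phrase. The maximum length of a listed context therefore grows by at most $2L$ per round. Checking one sample requires $O(L^2k^2)$ linear programs, each with at most $k$ variables and $O(Lk+k^2)$ constraints. The final parameters require at most $|G|k^3$ queries. This proves the resource bounds.
\end{proof}

\section{Omitted proofs for Section~\ref{sec:lower}}

We prove Theorem~\ref{thm:lower} in three steps. Identify $V$ with $\{0,1\}^m$, and set
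\[
\ell=2^jm,\qquad K=\lfloor\sqrt d/3\rfloor,\qquad\eta=d^{-1/8}.
\]
Then $N=2^\ell$. The assumption $d\ge(24\ell)^4$ gives $K\ge\sqrt d/4$ and $K\eta^2\ge6\ell$.

\subsection{The construction}

\paragraph{Blocks and gadgets.}
A tree of Strahler number $s$ has $2^s$ leaves that induce a complete binary tree of height $s$. Indeed, a lowest node with number $s\ge1$ has two children with number $s-1$, and we can use induction. Take a complete subtree of height $j+2h\le s$ of the induced tree. Every constituent of $\tau$ meets its leaves in the empty set or in one of its constituents. A \emph{block} is a subtree of height $j$, and holds a string in $\{0,1\}^\ell$.

A \emph{gadget of level $i$} occupies a subtree of height $j+2i$ and has a distinguished block, its \emph{anchor}. A gadget of level $0$ is a single block, called a \emph{voter}, which is its own anchor. For $i\ge1$, the root of the subtree has four grandchildren. The first three hold gadgets of level $i-1$, called the subgadgets. Under the fourth we select one block as the anchor.

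We use one gadget of level $h$. From now on, ``block'' means one of its voters or anchors. The scores will not depend on any other position.

\paragraph{Checks.}
We need a small-bias set \citep{naor1993}. There is a multiset $\Omega$ of $K$ vectors in $\{0,1\}^{3\ell}$ such that
\[
\kappa(\xi)=\frac1K\sum_{\omega\in\Omega}(-1)^{\inner{\omega,\xi}}
\]
satisfies $|\kappa(\xi)|\le\eta$ for all $\xi\ne0$. Indeed, by Hoeffding's inequality a random multiset fails with probability at most $2^{3\ell+1}e^{-K\eta^2/2}\le(16/e^3)^\ell<1$.

Consider a gadget of level at least $1$ whose anchor holds $U$, and whose subgadgets have anchors holding $U_1,U_2,U_3$. Its \emph{check} is the vector
\[
\xi=(U\oplus U_1,\,U\oplus U_2,\,U\oplus U_3).
\]
The check \emph{passes} if $\xi=0$. If all checks inside a gadget pass, then all its blocks are equal. Let $\Pi(z)$ be the product of $\kappa(\xi)$ over all checks, and let $H(z)$ be the total number of ones in all checks. Each block is compared with at most one anchor above it, so $H\le mL$.

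\paragraph{Scores.}
Let $b:\{0,1\}^\ell\to\{0,1\}$ be arbitrary. A voter holding $U$ votes $b(U)$, and a higher gadget votes the majority of its three subgadgets. Let $\Vote_b(z)$ be the vote of the top gadget, and define
\[
f_b(z)=\Pi(z)\Vote_b(z)-(mL+7)H(z).
\]
We have $|\Pi\Vote_b|\le1$, so $|f_b|\le1+mL(mL+7)\le9(mL)^2$. Call $z$ \emph{diagonal} if all its blocks hold the same string $U$. In that case $f_b(z)=b(U)$.

\subsection{Every constituent has an embedding}

\begin{lemma}\label{lem:embed}
For every $b$, the score $f_b$ is $(d,\eta^h)$-embeddable.
\end{lemma}

\begin{proof}
Fix a constituent, and view functions of $z$ as matrices indexed by the words inside and outside it. If it meets no block, then $f_b$ has rank at most $1$. Otherwise, its intersection with the blocks is one of the following:
\begin{enumerate}
\item a subset of one voter;
\item a subset of one anchor that is not a voter;
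\item a whole gadget;
\item the first two subgadgets of a gadget;
\item the third subgadget of a gadget, together with the anchor of that gadget.
\end{enumerate}
Say that a check is \emph{split} if it reads positions both inside and outside the constituent. In cases 1, 3 and 4, at most one check is split. In cases 2 and 5, only the checks of the gadget in question and of its parent can be split.

Each term of $\kappa(\xi)$ is a product of functions of single positions. So a split check contributes a factor of rank at most $K$ to $\Pi$, and any other check contributes a factor of rank at most $1$. Rank is submultiplicative under entrywise products, so $\Pi$ has rank at most $K^2$.

The function $H$ is a sum of terms $c\oplus c'=c+c'-2cc'$ in pairs of bits. At most $6\ell$ of these pairs have one bit on each side. So $H$ has rank at most $6\ell+2$.

In case 2 the vote does not depend on the words inside the constituent. In cases 3--5 it depends on them only through the votes of at most two gadgets. In all these cases $\Vote_b$ has rank at most $4$, and $f_b$ itself has rank at most $4K^2+6\ell+2\le d$.

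It remains to treat case 1. Let $\Vote'_b$ be the outcome when the vote of this one voter is replaced by $0$. It does not depend on the words inside the constituent. Hence $\Pi\Vote'_b-(mL+7)H$ has rank at most $K^2+6\ell+2\le d$. We show that it is within $\eta^h$ of $f_b$.

Suppose that $\Vote'_b(z)\ne\Vote_b(z)$, and consider any of the $h$ gadgets above the voter. The replacement changes its majority, so its two subgadgets that do not contain the voter cast different votes. If the check of this gadget and all checks inside those two subgadgets passed, then all blocks of the two subgadgets would hold the same string $U$, and both would vote $b(U)$. So one of these checks fails. The sets of checks obtained in this way at the $h$ levels are disjoint. Therefore $|\Pi(z)|\le\eta^h$, as required.
\end{proof}

\subsection{The scores are hard to describe and to learn}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
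Take a maximal subset of $\{0,1\}^{N/2}$ with pairwise Hamming distances at least $N/8$. By Hoeffding's inequality, a ball of radius $N/8$ contains at most an $e^{-N/16}$ fraction of the cube. So the subset has at least $e^{N/16}\ge2^{N/12}$ elements. Append to each element its complement. This gives a set $\mathcal B$ of functions $b:\{0,1\}^\ell\to\{0,1\}$, each with exactly $N/2$ ones, any two of which differ in at least $N/4$ places. Let $\mathcal F=\{f_b:b\in\mathcal B\}$. By Lemma~\ref{lem:embed}, its members are $(d,d^{-h/8})$-embeddable.

\paragraph{Descriptions.}
Write $p_b$ for $p_{f_b}$. A diagonal sentence has score at least $0$. Any other sentence has $H\ge1$, and hence score at most $-mL-6$. There are $2^{mL}$ sentences, so the non-diagonal ones have total probability at most $e^{-6}$. Let $\pi$ be the uniform distribution on diagonal sentences. Conditioned on the diagonal, $p_b$ has density $2e^{b(U)}/(e+1)$ with respect to $\pi$. For distinct $b,b'\in\mathcal B$ this gives
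\[
d_{\rm TV}(p_b,p_{b'})\ge\frac14\cdot\frac{e-1}{e+1}-2e^{-6}>\frac1{10}.
\]
So no distribution fits both scores.

The same formula gives $p_b\ge(1-e^{-6})\frac{2}{e+1}\pi\ge\pi/2$. If a function $g$ fits $f_b$, then $|g-f_b|<1/2$ outside a set of $\pi$-measure at most $1/10$. But $|f_b-f_{b'}|=1$ on a set of $\pi$-measure at least $1/4>2/10$. So $g$ cannot fit both scores. There are fewer than $2^{r+1}$ strings of length at most $r$, and the first part follows.

\paragraph{Queries and samples.}
We simulate the algorithm by reading bits of $b$. A query to $f_b$ needs at most $L$ bits, one for each voter. To sample from $p_b$, draw $z$ with probability proportional to $\exp(-(mL+7)H(z))$, which does not involve $b$. Accept it with probability $\exp(\Pi(z)\Vote_b(z)-1)\in[e^{-2},1]$, and otherwise repeat. The whole simulation reads at most $e^2QL<8QL$ bits in expectation.

Abort the simulation if it tries to read more than $24QL$ bits. By Markov's inequality, it still succeeds with probability at least $1/3$ for every $b\in\mathcal B$. We can therefore fix its randomness so that it succeeds on at least a third of $\mathcal B$. It is now a binary decision tree of depth at most $24QL$, and by the first part each leaf succeeds for at most one $b$. Hence $2^{24QL}\ge2^{N/12}/3$, which gives $Q\ge(N-24)/(288L)$.
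\end{proof}

\end{document}
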